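# Counting Non-Gaussian Sources Without Separating Them: Subquadratic Sample Sizes and the Exact Low-Degree Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Independent component analysis (ICA) usually counts the non-Gaussian sources by extracting and testing them. For $N$ signals, there is evidence that efficient extraction by kurtosis needs about $N^2$ samples. We show that approximate counting needs polynomially fewer. Suppose that the sources have bounded eighth moments, that at least $N^b$ of them are non-Gaussian, and that these have kurtoses in a known compact set $\Theta\subset(-2,\infty)\setminus\{0\}$. Let $1<a<2$ and $0<b<1$, and suppose that $2b/(2-a)$ is not an integer. From $N^a$ samples, a polynomial-time algorithm counts the non-Gaussian sources with relative error $\varepsilon_v+o(1)$. Here $v=\lfloor 2b/(2-a)\rfloor$, and $\varepsilon_v$ is the uniform distance on $\Theta$ from 1 to the polynomials of degree at most $v$ without constant term. No polynomial in the data of degree up to a small power of $N$ has a smaller limiting worst-case error. These results come from a general characterization: for regular source laws and sample sizes below a threshold, a finite list of cumulant sums can be estimated, and populations that agree on this list are indistinguishable by such polynomials. For regular sources without skewness and a uniformly random orthogonal mixing matrix, no such polynomial recovers even one source from $N^a$ samples. The lower bounds concern polynomial estimators, not all efficient algorithms.

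**Index Terms**—Higher order statistics, independent component analysis (ICA), low-degree polynomials, sample complexity, source enumeration.

## I. INTRODUCTION

Independent component analysis (ICA) describes an observed vector by

$$\mathbf x=\mathbf A\mathbf s, \tag{1}$$

where $\mathbf A$ is an unknown invertible $N\times N$ matrix and the sources $s_1,\dots,s_N$ are independent, with mean 0 and variance 1. We write $\mu_i$ for the law of $s_i$, $K$ for the number of non-Gaussian sources, and $M$ for the number of independent samples. Only the non-Gaussian sources are identifiable in general, so $K$ tells us how many components are worth extracting.

Matsuda and Yamaguchi [1] extract the sources in decreasing order of

$$\Upsilon(\kappa)=\kappa-2\log\frac{\kappa+2}{2}, \tag{2}$$

where $\kappa$ is the kurtosis, and estimate $K$ by a stopping rule. This rule accepts the first component only if its estimated value of $\Upsilon$ is at least $2N(N+1)/M$. When $M=o(N^2)$, it therefore rejects a source of fixed kurtosis $\kappa>-2$ even if that kurtosis is supplied exactly. They also note that their information criterion really calls for the sum of $\Upsilon$ over the remaining components, which their method cannot evaluate before extracting them all. The quadratic scale is not peculiar to their algorithm. Auddy and Yuan [2] gave evidence that it is a computational barrier for separation.

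This raises the question of whether the sources must be separated in order to be counted. We show that they need not be, and we determine what low-degree polynomials can learn about them below the barrier.

1. Sums over the sources of products of their cumulants can be estimated directly, under a moment bound (Theorem 1).
2. For regular source laws and sample sizes below the barrier, finitely many of these sums contain everything that low-degree polynomials can detect about a population of sources (Theorem 2).
3. Under the same conditions, this gives the exact limiting minimax error of polynomial estimators for every positive additive index of non-Gaussianity, except at the exponents where the finite list changes (Theorem 3).
4. Under the same conditions, low-degree polynomials cannot recover a single source of a uniformly random orthogonal mixture (Theorem 4).

For example, suppose that a fixed positive fraction of the sources have kurtoses in $[1,3]$, that the others are Gaussian, and that the eighth moments are bounded. Then $N^{1.51}$ samples give $K$ within relative error $1/97+o(1)$ in polynomial time. As the exponent of the sample size approaches 2, the optimal low-degree error falls through infinitely many steps.

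Section II reviews earlier work. Section III derives the estimators and states the theorems. Section IV gives the algorithm, Section V applies the theorems to counting and ordering, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORKS

### A. Estimation of the Number of Non-Gaussian Sources

Apart from the rule of [1], there are tests based on the eigenvalues of a fourth-moment matrix, with guarantees for fixed $N$ [3]. Some aggregate quantities are classical. In model (1), Mardia's measures [4] determine the sum of the kurtoses and the sum of the squared skewnesses. A kurtosis common to all sources can be estimated with $M$ proportional to $N$ [5]. We know of no earlier guarantee for counting sources of unknown, unequal kurtoses at sample sizes where low-degree separation fails.

### B. Sample Complexity of Separation

For kurtoses bounded away from zero, Auddy and Yuan [2] showed that $O(N)$ samples suffice without computational limits and that $O(N^2)$ suffice in polynomial time. Their lower bound concerns the worst-estimated column and polynomials of logarithmic degree. The quadratic barrier for a single hidden non-Gaussian direction is studied in [6]. Theorem 4 concerns the best-estimated column, allows any number of non-Gaussian sources, and allows degree $N^c$.

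Vempala and Xiao [7] state a nearly linear sample bound for a Fourier method under a fourth-cumulant assumption. Their estimator is not a polynomial. We neither use nor assess that bound, which runs against the barrier in [2].

### C. Estimation of Functionals

The closest antecedent of our algorithm is due to Kong and Valiant [8]. They estimate the spectrum of a covariance matrix by sums over cycles, using too few samples to estimate the matrix itself. We apply this idea in polynomial feature spaces and combine it with Good's formula for cumulants [9]. The duality between polynomial approximation and moment matching is standard in functional estimation [10], [11]. In those works it gives information-theoretic bounds, whereas here it gives bounds for polynomial estimators.

### D. Low-Degree Lower Bounds

Low-degree polynomials are a common model of efficient inference [12]. The model has exceptions, such as lattice methods for nearly discrete sources [13].

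We adapt the cumulant method of Schramm and Wein [14] and its version for two planted models by Rush, Skerman, Wein, and Yang [15]. The latter found that counting communities is as hard as finding them. For approximate counting in ICA, the answer is the opposite. Invariant tensor problems with additive Gaussian noise are treated in [16].

Our setting has no additive noise and up to $N$ mutually orthogonal hidden directions. We replace the noise by a Markov inequality and control the dependence between the directions by the Weingarten expansion of [17], [18].

## III. CUMULANT SUMS

### A. Derivation

Throughout, $M=\lfloor N^a\rfloor$ with $a>1$ fixed, and $N$ is sufficiently large. Constants do not depend on $N$ or $\mathbf A$. The norm $\|\cdot\|$ of a vector, matrix, or tensor is the Euclidean norm of its entries.

Let $\kappa_d(\mu)$ be the $d$th cumulant of $\mu$, so that $\kappa_4$ is the kurtosis. A *pattern* is a nonempty list $\mathbf d=(d_1,\dots,d_j)$ of integers $d_l\ge3$ whose sum $|\mathbf d|$ is even. Define

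$$\kappa_{\mathbf d}=\prod_{l=1}^j\kappa_{d_l},\qquad S_{\mathbf d}=\sum_{i=1}^N\kappa_{\mathbf d}(\mu_i),\qquad \lambda(\mathbf d)=\sum_{l=1}^j\frac{d_l-2a}{4}. \tag{3}$$

We call $S_{\mathbf d}$ a *cumulant sum* and $\lambda(\mathbf d)$ its *cost*. For instance, the sum of the $j$th powers of the kurtoses has cost $j(2-a)/2$.

Suppose first that $\mathbf A$ is orthogonal, with columns $\mathbf o_i$. From $d$ samples, form

$$\mathbf z=\sum_{t=1}^{d}\omega^t\mathbf x_t,\qquad \omega=\exp(2\pi\sqrt{-1}/d). \tag{4}$$

Good's formula gives $E(\mathbf z^{\otimes d})=d\sum_i\kappa_d(\mu_i)\mathbf o_i^{\otimes d}$.

Given a pattern, set $e_0=2$. Set $e_l=e_{l-1}$ if $d_l$ is even, and $e_l=3-e_{l-1}$ if $d_l$ is odd. Then $e_j=e_0$, and $h_l=(d_l-e_{l-1}-e_l)/2$ is a nonnegative integer. With $d=d_l$ in (4), let

$$\mathbf Q_l(\mathbf z)=\frac1{d_l}(\mathbf z^T\mathbf z)^{h_l}\,\mathbf z^{\otimes e_{l-1}}(\mathbf z^{\otimes e_l})^T, \tag{5}$$

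where the transpose involves no conjugation. This is a matrix between polynomial feature spaces of order one or two. Orthonormality of the $\mathbf o_i$ gives

$$\operatorname{tr}\bigl(E(\mathbf Q_1)\cdots E(\mathbf Q_j)\bigr)=S_{\mathbf d}.$$

Let $\hat{\mathbf Q}_l$ be the average of $n=\lfloor M/(2|\mathbf d|)\rfloor$ copies of (5), with disjoint samples for all copies and all $l$. Our estimator is

$$\hat S_{\mathbf d}=\operatorname{Re}\operatorname{tr}(\hat{\mathbf Q}_1\cdots\hat{\mathbf Q}_j). \tag{6}$$

For general $\mathbf A$, the other half of the sample is used to whiten the data first.

### B. Mathematical Properties

*1) Accuracy of the Estimator:* The error of (6) is governed by the cost.

**Theorem 1:** Let $\mathbf d$ be a pattern with $1<a\le\min_l d_l/2$. Suppose that the sources have uniformly bounded moments of order $\max(8,2\max_l d_l)$. For every invertible $\mathbf A$ and every $t\ge1$, with probability at least $1-t^{-2}-C/N$,

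$$|\hat S_{\mathbf d}-S_{\mathbf d}|\le C(N/M)^{3/8}K+CtN^{\lambda(\mathbf d)}. \tag{7}$$

If $\mathbf A$ is orthogonal and whitening is omitted, then $\hat S_{\mathbf d}$ is an unbiased polynomial of degree $|\mathbf d|$ with variance at most $CN^{2\lambda(\mathbf d)}$.

The proof is in Appendix A. When $K$ is of order $N^b$, every sum of cost below $b$ is thus estimated with error $o(K)$.

*2) Completeness of the Cumulant Sums:* Fix $\beta\ge1$. A law with mean 0 and variance 1 is *$\beta$-regular* if

$$E|s|^d\le d^{\beta d}\quad(d\ge2),\qquad E f'(s)^2\le(2D)^\beta E f(s)^2 \tag{8}$$

for every $D\ge1$ and every polynomial $f$ of degree at most $D$. The Gaussian law satisfies the second inequality with factor $D$ and is $\beta$-regular. The uniform, arcsine, and Laplace laws are regular for suitable $\beta$, by the classical Markov inequalities for Jacobi and Laguerre weights.

The next three theorems use the following condition, with a fixed integer $r\ge3$.

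**Condition (R):** All source laws are $\beta$-regular, their cumulants of orders $3,\dots,r-1$ vanish, and $1<a<r/2$.

Thus $r=3$ covers all regular laws for $a<3/2$, and $r=4$ covers those without skewness for $a<2$. Under (R), we consider only patterns with all $d_l\ge r$. Only finitely many of them have cost below any given bound.

For a prior $\pi$ on source laws, the *random model* $P_\pi$ is defined as follows. Draw $\mathbf A$ uniformly from the orthogonal group, independently draw $\mu_1,\dots,\mu_N$ from $\pi$, and then draw $M$ samples from (1). Denote the data by $\mathbf X\in\mathbb R^{NM}$. The prior may depend on $N$.

**Theorem 2:** Assume (R), and fix $0<b\le1$ and $H>0$. Let $\pi_0$ and $\pi_1$ each give mass at most $HN^{b-1}$ to non-Gaussian laws. Suppose that

$$\int\kappa_{\mathbf d}\,d\pi_0=\int\kappa_{\mathbf d}\,d\pi_1\qquad\text{whenever }\lambda(\mathbf d)\le b. \tag{9}$$

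There is $c=c(a,b,r,\beta)>0$ such that every real polynomial $f(\mathbf X)$ of degree at most $N^c$ satisfies

$$|E_1f-E_0f|\le N^{-c}\sqrt{\operatorname{Var}_0f}, \tag{10}$$

where the subscripts refer to $P_{\pi_0}$ and $P_{\pi_1}$.

The proof is in Appendices B and C. Both models may have a number of non-Gaussian sources proportional to $N$.

*3) Optimal Error for Additive Indices:* Let $\mathcal P$ be a family of non-Gaussian laws. Let $g$ be positive on $\mathcal P$ and zero at the Gaussian law, and put $G=\sum_i g(\mu_i)$. Taking $g=1$ on $\mathcal P$ gives $G=K$. Define the minimax relative error at resolution $N^b$ by

$$R_N(D)=\inf_{\deg f\le D}\ \sup\ \frac{\sqrt{E(f(\mathbf X)-G)^2}}{\max(G,N^b)}. \tag{11}$$

The supremum is over all orthogonal $\mathbf A$ and all choices of the $\mu_i$ from $\mathcal P$ and the Gaussian law.

Let $\mathcal V_<$ and $\mathcal V_\le$ be the spans of the functions $\kappa_{\mathbf d}$ with $\lambda(\mathbf d)<b$ and with $\lambda(\mathbf d)\le b$, respectively. For either space, put

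$$\varepsilon(\mathcal V)=\min_{p\in\mathcal V}\ \sup_{\mu\in\mathcal P}\left|1-\frac{p(\mu)}{g(\mu)}\right|. \tag{12}$$

**Theorem 3:** Assume (R) and let $0<b<1$. For all sufficiently small $c>0$,

$$\varepsilon(\mathcal V_\le)\le\liminf_{N\to\infty}R_N(N^c)\le\limsup_{N\to\infty}R_N(N^c)\le\varepsilon(\mathcal V_<). \tag{13}$$

The two ends coincide if no pattern has cost exactly $b$. The upper bound is attained with bounded degree. For arbitrary invertible $\mathbf A$, the algorithm of Section IV satisfies

$$|\hat G-G|\le\varepsilon(\mathcal V_<)\,G+o(K+N^b) \tag{14}$$

with probability tending to one, uniformly over the model.

The proof is in Appendix D.

*4) Failure of Separation:* The same samples do not allow a low-degree polynomial to locate a source.

**Theorem 4:** Assume (R). There is $c=c(a,r,\beta)>0$ such that, for every prior $\pi$ and every polynomial map $\mathbf w:\mathbb R^{NM}\to\mathbb R^N$ of degree at most $N^c$, under $P_\pi$,

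$$E\max_i(\mathbf o_i^T\mathbf w)^4\le N^{-c}\bigl(E\|\mathbf w\|^8\bigr)^{1/2}. \tag{15}$$

The proof is in Appendix E. A unit vector that separated any one source would make the left side equal to 1 and the right side equal to $N^{-c}$.

## IV. ALGORITHM

Fix a minimizer $p=\sum_{\mathbf d}c_{\mathbf d}\kappa_{\mathbf d}$ in (12) for $\mathcal V_<$. It depends on neither $N$ nor the data.

1. *Whitening:* Compute the second-moment matrix $\hat{\boldsymbol\Sigma}$ of the first $\lfloor M/2\rfloor$ samples. Multiply the remaining samples by $\hat{\boldsymbol\Sigma}^{-1/2}$.
2. *Estimation for Each Pattern in $p$:*
   - a) For each $l$, form $\mathbf z_{l1},\dots,\mathbf z_{ln}$ by (4) with $d=d_l$, using disjoint samples throughout.
   - b) Reading $l+1$ cyclically, form the $n\times n$ matrices
   $$(\mathbf H_l)_{tu}=\frac{(\mathbf z_{lt}^T\mathbf z_{lt})^{h_l}(\mathbf z_{lt}^T\mathbf z_{l+1,u})^{e_l}}{nd_l}.$$
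   - c) Compute $\hat S_{\mathbf d}=\operatorname{Re}\operatorname{tr}(\mathbf H_1\cdots\mathbf H_j)$.
3. *Output:* Return $\hat G=\sum_{\mathbf d}c_{\mathbf d}\hat S_{\mathbf d}$.

Expanding the trace shows that Step 2 computes (6). The algorithm takes $O(M^3)$ arithmetic operations and involves no search over directions.

## V. RESULTS

The results of this section are asymptotic consequences of the theorems, and no simulations are reported. Their proofs are in Appendix F. The upper bounds allow skewed sources and do not require (8).

### A. Number of Sources and Total Non-Gaussianity

Let $\Theta$ be a subset of a compact interval in $(-2,\infty)$, with $0\notin\Theta$. Let $g$ be a positive function of the kurtosis on $\Theta$, and define

$$\varepsilon_v=\min_{\deg p\le v,\ p(0)=0}\ \sup_{\kappa\in\Theta}\left|1-\frac{p(\kappa)}{g(\kappa)}\right|. \tag{16}$$

**Corollary 5:** Let $1<a<2$ and $0<b<1$. Suppose that $2b/(2-a)$ is not an integer, and let $v$ be its integer part.

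1. Suppose that the eighth moments are bounded and that every non-Gaussian source has kurtosis in $\Theta$. With $p$ taken from (16), the algorithm has error at most $\varepsilon_vG+o(K+N^b)$ with probability tending to one.
2. Let $\mathcal P$ consist of all $\beta$-regular laws with kurtosis in $\Theta$, where $\beta$ is sufficiently large in terms of $\Theta$. Then $R_N(N^c)\to\varepsilon_v$ for all sufficiently small $c>0$.

For counting, take $g=1$. If $\Theta=[\kappa_-,\kappa_+]$ with $0<\kappa_-<\kappa_+$, the extremal property of the Chebyshev polynomial $\mathsf T_v$ gives

$$\varepsilon_v=1\Big/\mathsf T_v\!\left(\frac{\kappa_++\kappa_-}{\kappa_+-\kappa_-}\right). \tag{17}$$

Table I shows the first steps.

**TABLE I. Optimal low-degree counting error for $\Theta=[1,3]$ and $b$ sufficiently close to 1**

| Exponent $a$ of the sample size | $v$ | Limiting relative error |
|---|---|---|
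| $1<a<4/3$ | 2 | $1/7$ |
| $4/3<a<3/2$ | 3 | $1/26$ |
| $3/2<a<8/5$ | 4 | $1/97$ |
| $8/5<a<5/3$ | 5 | $1/362$ |

Super- and sub-Gaussian sources may coexist. For $\Theta=\{\kappa:\kappa_-\le|\kappa|\le\kappa_+\}$ with $\kappa_+<2$, an optimal polynomial can be taken even. Formula (17) then holds with $\lfloor v/2\rfloor$ and $\kappa_\pm^2$ in place of $v$ and $\kappa_\pm$.

Taking $g=\Upsilon$ gives the population value of the sum that appears in the information criterion of [1]. The function $\Upsilon(\kappa)/\kappa^2$ is analytic and positive on $(-2,\infty)$. By Bernstein's approximation theorem, $\varepsilon_v$ therefore decreases geometrically in $v$, even if $\Theta$ accumulates at zero.

### B. Finitely Many Unknown Kurtoses

Consistent counting becomes possible when the sources are of a few unknown types.

**Corollary 6:** Let $\Theta\subset(-2,\infty)\setminus\{0\}$ be compact, and fix an integer $L\ge1$, $1<a<2$, and $0<b<1$. Consider models with bounded eighth moments in which the kurtoses of the non-Gaussian sources take at most $L$ unknown values in $\Theta$.

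1. If $a>2-b/L$, a polynomial-time estimator satisfies $\hat K/K\to1$ in probability whenever $K\ge N^b$.
2. If $a<2-b/L$ and $\Theta$ contains a nondegenerate interval, there are two random models of this kind that satisfy (10), although $K/N^b$ converges in probability to different constants greater than 1.

In particular, a positive fraction of sources with two unknown kurtoses can be counted consistently from $N^{3/2+\delta}$ samples, for any small $\delta>0$.

### C. The Ordered List of Non-Gaussianities

The values by which [1] orders the sources can also be approximated without extraction.

**Corollary 7:** Suppose that the eighth moments are bounded and that all $N$ kurtoses lie in a known compact interval $I\subset(-2,\infty)$. Let $\Upsilon_1\ge\dots\ge\Upsilon_N$ be their values of (2). Fix an integer $v\ge2$ and let $2-2/v<a<2$. A polynomial-time algorithm returns $\hat\Upsilon_1\ge\dots\ge\hat\Upsilon_N$ such that

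$$\frac1N\sum_i|\hat\Upsilon_i-\Upsilon_i|\le\frac{C_I}{v}$$

with probability tending to one, where $C_I$ depends only on $I$.

## VI. CONCLUSION

When many sources are non-Gaussian, their number and total non-Gaussianity can be approximated from polynomially fewer than $N^2$ samples, under the moment and kurtosis assumptions above. Under Condition (R), low-degree polynomials can use a finite list of cumulant sums but cannot separate a source. Away from the critical exponents, their optimal error is the solution of a finite-dimensional approximation problem.

The error at the critical exponents remains open, as does a derivation of the lower bounds from a standard hardness assumption. We have also not optimized the constants in (7), which will matter at moderate $N$.

## APPENDIX A: PROOF OF THEOREM 1

*Whitening.* Let $\mathbf B=\hat{\boldsymbol\Sigma}^{-1/2}\mathbf A$, with columns $\mathbf b_i$, and let $n_0=\lfloor M/2\rfloor$. Then $(\mathbf B^T\mathbf B)^{-1}=n_0^{-1}\sum_t\mathbf s_t\mathbf s_t^T$.

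We use the following case of [19, Th. 1.2]. If $n_0\ge N$ independent isotropic vectors have one-dimensional marginals with bounded eighth moments, then, with probability at least $1-C/N$,

$$\Bigl\|\frac1{n_0}\sum_t\mathbf s_t\mathbf s_t^T-\mathbf I\Bigr\|_{\rm op}\le C\left(\frac{\max_t\|\mathbf s_t\|^2}{n_0}+\Bigl(\frac N{n_0}\Bigr)^{3/8}\right).$$

Rosenthal's inequality gives the hypothesis and also gives $E(\|\mathbf s\|^2-N)^4\le CN^2$. Hence $\max_t\|\mathbf s_t\|^2\le N+\sqrt{Nn_0}$ except with probability $C/n_0$. We may therefore condition on a matrix $\mathbf B$ with

$$\|\mathbf B^T\mathbf B-\mathbf I\|_{\rm op}\le C\delta,\qquad\delta=(N/M)^{3/8}.$$

In the orthogonal case without whitening, take $\mathbf B=\mathbf A$ and $\delta=0$.

*One block.* In (4), we have $\mathbf z=\mathbf B\boldsymbol\zeta$, where the $\zeta_i$ are independent and $\zeta_i$ has the same law as $\omega\zeta_i$. Thus $E(\zeta_i^u\bar\zeta_i^{\,u'})=0$ unless $u\equiv u'\pmod d$. In particular, $E\zeta_i^u=0$ for $0<u<d$. It follows that $E\zeta_i^d$ equals the $d$th cumulant of $\zeta_i$, which is $d\kappa_d(\mu_i)$. This proves Good's formula.

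Distinct monomials of degree $d$ in $\boldsymbol\zeta$ are uncorrelated. Indeed, only the pure powers can have nonzero means. Two distinct exponent vectors are congruent modulo $d$ only for pure powers of different coordinates, and these are independent. The moment bound now gives

$$\operatorname{Var}\langle\mathbf F,\mathbf z^{\otimes d}\rangle\le C\|\mathbf F\|^2$$

for every complex tensor $\mathbf F$.

Write $\hat{\mathbf Q}_l=\bar{\mathbf Q}_l+\boldsymbol\Delta_l$, where $\bar{\mathbf Q}_l$ is the mean. Applying the last bound to $\mathbf F\otimes\mathbf I^{\otimes h_l}$ yields, for every complex matrix $\mathbf F$,

$$E|\langle\mathbf F,\boldsymbol\Delta_l\rangle|^2\le C\frac{N^{h_l}}{M}\|\mathbf F\|^2. \tag{18}$$

*Bias.* Let $\mathbf J_e$ be the isometry that sends each standard basis vector to its $e$th tensor power. Then

$$\bar{\mathbf Q}_l=\mathbf B^{\otimes e_{l-1}}\mathbf J_{e_{l-1}}\operatorname{diag}\bigl(\kappa_{d_l}(\mu_i)\|\mathbf b_i\|^{2h_l}\bigr)\mathbf J_{e_l}^T(\mathbf B^{\otimes e_l})^T.$$

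This matrix has rank at most $K$ and bounded operator norm. Also, $\|\mathbf b_i\|^2=1+O(\delta)$, and $\mathbf J_e^T(\mathbf B^T\mathbf B)^{\otimes e}\mathbf J_e=\mathbf I+O(\delta)$ in operator norm. Each diagonal factor has trace norm $O(K)$. By independence and cyclicity of the trace,

$$E\hat S_{\mathbf d}=\operatorname{tr}(\bar{\mathbf Q}_1\cdots\bar{\mathbf Q}_j)=S_{\mathbf d}+O(\delta K).$$

*Variance.* Expand the trace in (6) according to the nonempty set $\Gamma$ of positions occupied by a factor $\boldsymbol\Delta_l$. The corresponding term is a multilinear form in the independent matrices $\boldsymbol\Delta_l$, $l\in\Gamma$. Its coefficient tensor is the tensor product of the matrices lying between cyclically consecutive positions of $\Gamma$.

Such a matrix, of size $N^e\times N^{e'}$, has squared norm at most $CN^{(e+e')/2}$. It is either an identity matrix, or a product of matrices $\bar{\mathbf Q}_l$ with squared norm at most $CK\le CN$. Applying (18) to one factor at a time bounds the second moment of the term by

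$$C\prod_{l\in\Gamma}\frac{N^{h_l+(e_{l-1}+e_l)/2}}{M}=C\prod_{l\in\Gamma}\frac{N^{d_l/2}}M\le CN^{2\lambda(\mathbf d)}.$$

The last step uses $M\le N^{d_l/2}$ for every $l$. Summing over $\Gamma$ and applying Chebyshev's inequality completes the proof. □

## APPENDIX B: CUMULANTS IN THE RANDOM MODEL

For the columns $\mathbf o_i$ of a uniformly random orthogonal matrix, define

$$\mathbf U_d=\sum_i\mathbf o_i^{\otimes d},\qquad\mathbf T_d=\sum_i\kappa_d(\mu_i)\mathbf o_i^{\otimes d}.$$

The joint cumulant of several tensors is the tensor of the joint cumulants of their entries.

**Lemma 8:** If $k_1,\dots,k_m\ge3$ have sum $k$ and $k^2\le N$, then

$$\|\operatorname{cum}(\mathbf U_{k_1},\dots,\mathbf U_{k_m})\|\le k^{2k}N^{1-k/4}.$$

*Proof:* For odd $k$, the cumulant vanishes by the symmetry $\mathbf A\mapsto-\mathbf A$. Let $k=2n$. Each entry is a sum, over columns $i_1,\dots,i_m$, of terms $\operatorname{cum}(Y_1,\dots,Y_m)$, where $Y_l$ is a product of $k_l$ entries of column $i_l$. Fix one term, and let $u$ be its number of distinct columns. Call its $2n$ factors *slots*.

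For pairings $p,q$ of the slots, let $n-\operatorname{dist}(p,q)$ be the number of loops in their union. The Weingarten formula [18] states that

$$E(Y_1\cdots Y_m)=N^{-n}\sum_{p,q}(\mathbf W^{-1})_{pq},\qquad W_{pq}=N^{-\operatorname{dist}(p,q)}.$$

The sum is over those $p$ that pair only slots in the same column and those $q$ that pair only slots in the same row. The matrix $\mathbf W$ is indexed by all pairings.

A *switch* replaces two pairs by another pairing of their four slots. A pairing at distance $h$ can be reached by $h$ switches, so there are at most $n^{2h}$ such pairings. As $N\ge4n^2$, the Neumann series for $\mathbf W^{-1}$ converges absolutely. It writes the moment as a sum over walks $p=p_0,\dots,p_h=q$ with distinct consecutive terms. A walk has length $\ell=\sum_t\operatorname{dist}(p_{t-1},p_t)$ and weight $(-1)^hN^{-n-\ell}$.

Let $\sigma$ be a partition of $\{1,\dots,m\}$. A pairing *respects* $\sigma$ if it never joins slots belonging to different blocks. The principal submatrix of $\mathbf W$ on these pairings is the tensor product of the corresponding matrices for the blocks. Therefore $\prod_{\Gamma\in\sigma}E\prod_{l\in\Gamma}Y_l$ is the sum over the walks all of whose pairings respect $\sigma$. If a block has an odd number of slots, both expressions are zero. By Möbius inversion, the cumulant is the sum over the walks whose pairings together connect $\{1,\dots,m\}$.

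Such a walk connects all $u$ columns. Its initial pairing joins no distinct columns, and each switch lowers the number of connected groups of columns by at most one. Hence $\ell\ge u-1$. There are at most $n^n$ initial pairings, and at most $(2n^2)^\ell$ walks of length $\ell$ start from each. Consequently,

$$|\operatorname{cum}(Y_1,\dots,Y_m)|\le2n^nN^{-n}(2n^2/N)^{u-1}.$$

The columns have at most $m^m$ patterns of equality, and a pattern with $u$ distinct columns has at most $N^u$ realizations. Since $m\le k/3$, every entry of the cumulant tensor is at most $k^kn^nN^{1-n}$ in absolute value. An entry vanishes unless its row indices can be paired, so at most $n^nN^n$ entries are nonzero. The norm is therefore at most $k^kn^{3n/2}N^{1-n/2}$, which proves the lemma. □

**Lemma 9:** Let $\pi$ be supported on $\beta$-regular laws and give mass $q$ to non-Gaussian ones. Let $d_1,\dots,d_j\ge3$ have sum $k$, with $(k+4)^2\le N$. For a constant $C=C(\beta)$,

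$$\|\operatorname{cum}(\mathbf T_{d_1},\dots,\mathbf T_{d_j})\|\le qN\,k^{Ck}N^{-k/4}, \tag{19}$$

$$\|\operatorname{cum}(\mathbf U_4,\mathbf T_{d_1},\dots,\mathbf T_{d_j})\|\le k^{Ck}N^{-k/4}. \tag{20}$$

Both cumulants vanish for odd $k$. The one in (19) depends on $\pi$ only through the numbers $\int\kappa_{\mathbf d'}d\pi$, where $\mathbf d'$ ranges over the patterns that are sublists of $(d_1,\dots,d_j)$.

*Proof:* For $\Gamma\subset\{1,\dots,j\}$, let $k_\Gamma=\sum_{l\in\Gamma}d_l$. Let $c_\Gamma$ be the joint cumulant of $(\kappa_{d_l}(\mu))_{l\in\Gamma}$ for $\mu\sim\pi$. Since the $\mu_i$ are independent, the conditional cumulant of $(\mathbf T_{d_l})_{l\in\Gamma}$ given $\mathbf A$ is $c_\Gamma\mathbf U_{k_\Gamma}$. The law of total cumulance [20] gives, with the indices of each term suitably ordered,

$$\operatorname{cum}(\mathbf T_{d_1},\dots,\mathbf T_{d_j})=\sum_\sigma\Bigl(\prod_{\Gamma\in\sigma}c_\Gamma\Bigr)\operatorname{cum}(\mathbf U_{k_\Gamma}:\Gamma\in\sigma).$$

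The absolute values of the coefficients in the moment formula for a cumulant of order $h$ sum to at most $h^h$. Thus (8) gives $|\kappa_d|\le d^{(\beta+1)d}$. As these cumulants vanish at the Gaussian law, we obtain $|c_\Gamma|\le qk^{(\beta+2)k_\Gamma}$. There are at most $k^k$ partitions, so Lemma 8 proves (19).

For (20), regard $\mathbf U_4$ as one more tensor of the same form, with coefficient 1 in place of $\kappa_d(\mu_i)$. The same argument applies with $q$ replaced by 1 and total order $k+4$.

Finally, expand any joint moment of the $\mathbf T_{d_l}$ over the column indices. A term vanishes if some column has odd total order, because the sign of that column can be changed. In every other term, the expectation over the laws is a product of numbers $\int\kappa_{\mathbf d'}d\pi$ of the stated kind. This proves the remaining assertions. □

## APPENDIX C: PROOF OF THEOREM 2

Let $D=\lfloor N^c\rfloor$ and $\rho^2=D(2D)^\beta$.

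**Lemma 10:** In a random model with $\beta$-regular laws, every polynomial $f$ of degree at most $D$ satisfies

$$\|E\nabla^kf(\mathbf X)\|\le\rho^k\sqrt{\operatorname{Var}f}\qquad(k\ge1).$$

*Proof:* Condition on $\mathbf A$ and on the laws. Then $f$ is a polynomial in $NM$ independent source values. For each of these variables, apply (8) to $f$ minus its mean over that variable. This bounds the mean square of the partial derivative by $(2D)^\beta$ times the expected variance over that variable.

In the Hoeffding decomposition $f=\sum_\Gamma f_\Gamma$, only sets with $|\Gamma|\le D$ occur. The expected variances therefore sum to $\sum_\Gamma|\Gamma|Ef_\Gamma^2\le D\operatorname{Var}f$. Since $\mathbf A$ is orthogonal, the gradient has the same norm in the source and data coordinates. Removing the conditioning gives $E\|\nabla f\|^2\le\rho^2\operatorname{Var}f$. Apply this repeatedly to the partial derivatives, and then use Jensen's inequality. □

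Write a formal power series in $\boldsymbol\tau\in\mathbb R^{NM}$ as $F=\sum_k\langle\mathbf F_k,\boldsymbol\tau^{\otimes k}\rangle$ with symmetric $\mathbf F_k$, and set

$$\|F\|_*=\sum_{k\le D}\rho^k\|\mathbf F_k\|.$$

Symmetrization does not increase the norm of a tensor. Hence $\|FF'\|_*\le\|F\|_*\|F'\|_*$.

For $u=0,1$, let $\mathcal M_u$ be the formal moment generating function of $\mathbf X$ under $P_{\pi_u}$, and let $\Psi_u=\log\mathcal M_u$. Every polynomial satisfies $E_uf=[\mathcal M_u(\nabla)f](0)$. It follows that

$$E_1f=E_0\bigl[e^{\Psi_1-\Psi_0}(\nabla)f\bigr].$$

Lemma 10 and the submultiplicativity of $\|\cdot\|_*$ give

$$|E_1f-E_0f|\le\bigl(e^{\|\Psi_1-\Psi_0\|_*}-1\bigr)\sqrt{\operatorname{Var}_0f}. \tag{21}$$

Write $\boldsymbol\tau=(\boldsymbol\tau_1,\dots,\boldsymbol\tau_M)$. Given $\mathbf A$ and the laws, the moment generating function is $\exp(\|\boldsymbol\tau\|^2/2+V)$, where

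$$V=\sum_{d\ge r}\frac1{d!}\sum_{t=1}^M\langle\mathbf T_d,\boldsymbol\tau_t^{\otimes d}\rangle.$$

Thus $\Psi_u-\|\boldsymbol\tau\|^2/2=\log E_ue^V$ is the sum, over all patterns, of

$$\frac1{j!\prod_l d_l!}\sum_{t_1,\dots,t_j}\Bigl\langle\operatorname{cum}_u(\mathbf T_{d_1},\dots,\mathbf T_{d_j}),\ \bigotimes_l\boldsymbol\tau_{t_l}^{\otimes d_l}\Bigr\rangle. \tag{22}$$

Before symmetrization, the coefficient tensor of the sum in (22) consists of $M^j$ disjoint copies of the cumulant. By (19), with $k=|\mathbf d|$, its norm is at most

$$M^{j/2}HN^bk^{Ck}N^{-k/4}\le Hk^{Ck}N^{b-\lambda(\mathbf d)}. \tag{23}$$

Under (R), each entry of a pattern has positive cost, and

$$\lambda(\mathbf d)\ge\lambda_0|\mathbf d|,\qquad\lambda_0=\frac{r-2a}{4r}>0. \tag{24}$$

If $\lambda(\mathbf d)\le b$, every sublist also has cost at most $b$. By (9) and Lemma 9, the term (22) is then the same in both models and cancels.

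There is $c_0>0$ such that $\lambda(\mathbf d)-b\ge c_0|\mathbf d|$ for all other patterns. Indeed, only finitely many have cost in $(b,2b]$, and (24) handles those of cost above $2b$. There are at most $2^k$ patterns with $|\mathbf d|=k$, so (23) gives

$$\|\Psi_1-\Psi_0\|_*\le2H\sum_{k=1}^D\bigl(2\rho D^CN^{-c_0}\bigr)^k.$$

Choose $c<c_0/2$ so small that $2\rho D^C\le N^{c_0/2}$ and $(D+4)^2\le N$ for large $N$. The sum is then $O(N^{-c_0/2})$, and (21) proves (10). □

## APPENDIX D: PROOF OF THEOREM 3

Regard either space $\mathcal V$ as a finite-dimensional space of functions on $\mathcal P$. Some finite set $F_0\subset\mathcal P$ determines its elements. For every $F\supset F_0$ and $\epsilon\ge0$, the set

$$\{p\in\mathcal V:|1-p/g|\le\epsilon\text{ on }F\} \tag{25}$$

is therefore compact. In particular, the minimum in (12) is attained.

*Upper bounds.* A minimizer $p$ for $\mathcal V_<$ vanishes at the Gaussian law, so

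$$\Bigl|\sum_ip(\mu_i)-G\Bigr|\le\varepsilon(\mathcal V_<)G.$$

Each pattern in $p$ has cost below $b$. Theorem 1 now gives (14) and the upper bound in (13).

*Lower bound.* There is nothing to prove if $\varepsilon(\mathcal V_\le)=0$. Otherwise, fix $0\le\epsilon<\varepsilon(\mathcal V_\le)$. By compactness, (25) is empty for some finite $F$. Duality between $\ell_\infty(F)$ and $\ell_1(F)$ gives real numbers $\theta_\mu$ with

$$\sum_{\mu\in F}|\theta_\mu|=1,\qquad\sum_{\mu\in F}\theta_\mu>\epsilon,\qquad\sum_{\mu\in F}\theta_\mu\frac{p(\mu)}{g(\mu)}=0\quad(p\in\mathcal V_\le).$$

Fix $H>0$. Let $\pi_1$ and $\pi_0$ assign to $\mu\in F$ the masses $HN^{b-1}\theta_\mu^+/g(\mu)$ and $HN^{b-1}\theta_\mu^-/g(\mu)$, respectively, where $\theta^\pm$ denote positive and negative parts. Put the remaining mass on the Gaussian law. Since $b<1$, these are priors for large $N$, and Theorem 2 applies to them.

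Under $P_{\pi_u}$, the variance of $G$ is $O(N^b)$. Hence $G/N^b\to\gamma_u$ in $L^2$, where

$$\gamma_0+\gamma_1=H,\qquad\gamma_1-\gamma_0>H\epsilon.$$

Let $f$ have degree at most $N^c$ and worst-case error $R$ in (11). We may assume $R\le1$, since the zero polynomial achieves this. Averaging over the random model gives

$$\bigl(E_u(f/N^b-\gamma_u)^2\bigr)^{1/2}\le R(\gamma_u+1)+o(1).$$

In particular, $\operatorname{Var}_0f=O(N^{2b})$, and (10) gives $E_1f-E_0f=o(N^b)$. The triangle inequality now yields

$$H\epsilon\le R(H+2)+o(1).$$

The exponent $c$ does not depend on $H$ or $\epsilon$. Let $N\to\infty$, then $H\to\infty$, and finally $\epsilon\uparrow\varepsilon(\mathcal V_\le)$. □

## APPENDIX E: PROOF OF THEOREM 4

Use the notation of Appendix C with $D=4\lfloor N^c\rfloor$, and let $\mathbf F=\mathbf w^{\otimes4}$. Consider the tensor-valued formal series

$$\frac{E(\mathbf U_4e^{\langle\boldsymbol\tau,\mathbf X\rangle})}{E(e^{\langle\boldsymbol\tau,\mathbf X\rangle})}=\frac{E(\mathbf U_4e^V)}{E(e^V)}=\sum_{j\ge0}\frac1{j!}\operatorname{cum}(\mathbf U_4,\underbrace{V,\dots,V}_{j}).$$

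Let $\mathbf Z_k$ be its coefficient of degree $k$, so that $\mathbf Z_0=E\mathbf U_4$. Expanding as in (22) and using (20) and (24) gives

$$\|\mathbf Z_k\|\le(2k^CN^{-\lambda_0})^k\qquad(1\le k\le D).$$

The differential identity preceding (21), applied entry by entry, gives

$$E\langle\mathbf U_4,\mathbf F\rangle=\sum_{k=0}^D\langle\mathbf Z_k,E\nabla^k\mathbf F\rangle.$$

The term with $k=0$ equals $3E\|\mathbf w\|^4/(N+2)$. For $k\ge1$, Lemma 10 applied to the entries of $\mathbf F$ gives $\|E\nabla^k\mathbf F\|\le\rho^k(E\|\mathbf w\|^8)^{1/2}$. Therefore

$$E\sum_i(\mathbf o_i^T\mathbf w)^4\le\Bigl(\frac3{N+2}+\sum_{k=1}^D(2\rho D^CN^{-\lambda_0})^k\Bigr)\bigl(E\|\mathbf w\|^8\bigr)^{1/2}.$$

For sufficiently small $c$, the first factor on the right is at most $N^{-c}$. □

## APPENDIX F: PROOFS OF COROLLARIES 5–7

*A family of source laws.* Choose $\eta\in(0,1)$ so that $y=\kappa/(1-\eta)^2>-2$ for all $\kappa\in\Theta$. Take the symmetric tridiagonal $4\times4$ matrix with zero diagonal and off-diagonal entries $1,\sqrt{2+y},\sqrt3$. Let $\xi$ have its spectral measure at the first basis vector. This law is symmetric and uniformly bounded. Summing over closed paths gives

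$$E\xi^2=1,\qquad E\xi^4=3+y,\qquad E\xi^6=15+9y+y^2.$$

Its fourth and sixth cumulants are thus $y$ and $y^2-6y$.

Let $\mu^{(\kappa)}$ be the law of $\sqrt{1-\eta}\,\xi+\sqrt\eta\,\xi'$, where $\xi'$ is an independent standard Gaussian variable. It is symmetric and has kurtosis $\kappa$. Its sixth cumulant is a quadratic polynomial in $\kappa$ without constant term. Conditioning on $\xi$ gives $Ef'^2\le(D/\eta)Ef^2$ for $\deg f\le D$. Hence these laws are $\beta$-regular for one $\beta$, and they satisfy (R) with $r=4$ when $1<a<2$.

We claim that, on this family, every $\kappa_{\mathbf d}$ of cost at most $b<1$ is a polynomial in $\kappa$ of degree at most $2b/(2-a)$ without constant term. Patterns with an odd entry give zero. An entry of at least 8, or two entries equal to 6, would cost more than 1. An entry 4 has degree one and cost $(2-a)/2$. An entry 6 has degree two and cost $(3-a)/2\ge2-a$. This proves the claim.

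*Proof of Corollary 5:* The powers of the kurtosis up to $v$ have cost below $b$. Theorem 1 therefore proves part 1 and the upper bound in part 2. For the lower bound, restrict $\mathcal P$ to the laws $\mu^{(\kappa)}$. By the claim, $\varepsilon(\mathcal V_\le)=\varepsilon_v$ for this subfamily, and Theorem 3 applies. □

*Proof of Corollary 6:* In part 1, Theorem 1 estimates the first $2L$ power sums of the kurtoses with error $o(K)$, with probability tending to one. Consider all multisets of size at most $N$ that take at most $L$ values in a $1/N$-net of $\Theta$. There are $N^{O(L)}$ of them. Choose one whose first $2L$ power sums are closest to the estimates, and let $\hat K$ be its size. Comparison with the rounded true multiset shows that its power sums are within $o(K)$ of the true ones.

Suppose that $\hat K/K$ stays away from 1 along a sequence of such outcomes. Divide both counting measures by $\max(K,\hat K)$ and pass to weak limits on the compact set $\Theta$. The limits have different masses, at most $L$ atoms each, and equal moments of orders $1,\dots,2L$. Their difference has at most $2L$ atoms, none at zero. The Vandermonde determinant forces this difference to vanish, which is a contradiction.

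For part 2, choose points $y_1<\dots<y_{2L}$ in an interval contained in $\Theta$, and put

$$\theta_l=\frac1{y_l\prod_{l'\ne l}(y_l-y_{l'})}.$$

The $y_l$ have a common sign, so the $\theta_l$ alternate in sign. The formula for divided differences gives

$$\sum_l\theta_ly_l^j=0\quad(1\le j\le2L-1),\qquad\sum_l\theta_l=-\frac1{\prod_ly_l}\ne0.$$

Let the two priors give the masses $HN^{b-1}\theta_l^\pm$ to $\mu^{(y_l)}$, with the remaining mass on the Gaussian law. Each prior uses $L$ nonzero kurtoses. Since $2b/(2-a)<2L$, the claim gives (9), and Theorem 2 gives (10). The limits of $K/N^b$ are $H\sum_l\theta_l^\pm$. They are different, and both exceed 1 for large $H$. □

*Proof of Corollary 7:* We use moment matching as in [8]. The powers of the kurtosis up to $v$ have cost below 1. By Theorem 1, the first $v$ moments of the empirical distribution $\nu$ of the $N$ kurtoses are estimated with error $o(1)$. A linear program that minimizes the largest moment discrepancy then finds a probability measure $\hat\nu$, on a $1/N$-net of $I$, whose first $v$ moments are within $o(1)$ of those of $\nu$.

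By Jackson's theorem, every 1-Lipschitz function on $I$ is within $C_I/v$ of a polynomial of degree at most $v$. The nonconstant coefficients of this polynomial are bounded in terms of $v$ and $I$. The 1-Wasserstein distance between $\nu$ and $\hat\nu$ is therefore at most $2C_I/v+o(1)$.

Replace $\hat\nu$ by $N$ equally spaced quantiles, which adds $O(1/N)$ to this distance. Apply $\Upsilon$, which is Lipschitz on $I$, and sort the values. For two lists of length $N$, the 1-Wasserstein distance between their empirical distributions is the mean absolute difference of their sorted entries. Enlarging $C_I$ completes the proof. □
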